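# Consistent Identification of Least-Valued Categorial Grammars is NP-hard to Approximate within $n^{1/2-\varepsilon}$

Claude

*Autonomous unpublished manuscript*

**Abstract**

In (Costa Florêncio, 2000) it was shown that fitting a classical categorial grammar with as few types per symbol as possible to a sample of structures is NP-hard. Later work extended this to every fixed bound $k\ge2$ and to W[2]-hardness. These results leave room for efficient learners whose conjectures are only somewhat more ambiguous than necessary.

In this paper I determine how much extra ambiguity is needed. For samples of size $n$, the least number of types per symbol can be approximated within a factor $3\sqrt n$, and for every $\varepsilon>0$ a factor $n^{1/2-\varepsilon}$ is NP-hard.

For the total number of type assignments, a factor $7n^{2/5}$ is achievable, and $n^{1/3-\varepsilon}$ is NP-hard even over a one-letter alphabet. Finally, for every constant $K\ge2$ it is NP-hard to find a $K$-valued grammar for a sample generated by a 2-valued one.

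## 1 Identification in the Limit

The learning model is that of (Gold, 1967). A *text* for a language is an infinite sequence that lists exactly its members, possibly with repetitions. A *learning function* $\varphi$ is a partial computable map from nonempty finite sequences to grammars. It *learns* a class $\mathcal G$ if, on every text for the language of a grammar in $\mathcal G$, its conjectures eventually settle on one grammar for that language. All languages in this paper are structure languages, as defined in Section 2.

### 1.1 Constraints on Learning Functions

Call a finite sequence *admissible* for $\mathcal G$ if some grammar in $\mathcal G$ generates all its members.

**Definition 1** *A learning function is* responsive *on $\mathcal G$ if it is defined on all admissible sequences. It is* consistent *on $\mathcal G$ if its conjecture on such a sequence generates every member of the sequence. It learns $\mathcal G$* prudently *if it learns $\mathcal G$ and conjectures only grammars in $\mathcal G$.*

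One more constraint is needed, on the quality of the conjectures. A *sample* is a nonempty finite set of structures. The *size* $n$ of a sample or sequence is the number of symbol occurrences in it. Given a cost $c(G)$ for each grammar $G$, let $c(D)$ be the least cost of a grammar that generates all of the sample $D$.

**Definition 2** *An algorithm or learning function* approximates $c$ within $\rho(n)$ *if, on input of size $n$ with set of members $D$, it returns a grammar $G$ that generates all of $D$ and satisfies $c(G)\le\rho(n)\,c(D)$.*

### 1.2 Time Complexity of Learning Functions

A learning function has *polynomial update-time* if it computes each conjecture in time polynomial in its input. As observed in (Pitt, 1989), this requirement alone is harmless, since a learner can postpone its work. Hardness results therefore need further constraints.

The classes considered here come from the discovery procedures of (Buszkowski and Penn, 1990), and were shown to be learnable in (Kanazawa, 1998). In (Costa Florêncio, 2000) vertex cover was reduced to finding a consistent $k$-valued grammar, with $k$ and the alphabet unbounded. The reduction was also applied to least value and least cardinality. In (Costa Florêncio, 2001) hardness was obtained for each fixed $k\ge2$. In (Costa Florêncio and Fernau, 2012) the earlier results were sharpened to W[2]-hardness, and fixed-parameter algorithms were given. That work concerns exact solutions. To my knowledge, no polynomial hardness factor was known for these problems.

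For automata, approximation has been studied in (Pitt and Warmuth, 1993) and, in terms of sample size, in (Chalermsook et al., 2014). The use of colouring problems to prove hardness of consistency goes back at least to (Pitt and Valiant, 1988), and I will use it too.

Those reductions create conflicts by means of negative examples, which are not available here. In (Costa Florêncio, 2000) conflicts are created by using up the permitted number of types with fillers, a device that fails once the learner may exceed that number. The constructions below use many separate conflicts, so that a grammar needs many types to evade them.

## 2 Classical Categorial Grammar and Structure Languages

*Types* are built from primitive types, among them the distinguished type $t$, by forming $B/A$ and $A\backslash B$. A *grammar* $G$ is a finite set of assignments $a\mapsto T$ of types to symbols. A *structure* is a symbol, or has the form $\mathtt{fa}(s_1,s_2)$ or $\mathtt{ba}(s_1,s_2)$ for structures $s_1,s_2$. Structures receive types as follows:

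- The symbol $a$ has type $T$ if $a\mapsto T$ is in $G$.
- $\mathtt{fa}(s_1,s_2)$ has type $B$ if, for some $A$, $s_1$ has type $B/A$ and $s_2$ has type $A$.
- $\mathtt{ba}(s_1,s_2)$ has type $B$ if, for some $A$, $s_1$ has type $A$ and $s_2$ has type $A\backslash B$.

The structure language $\mathrm{FL}(G)$ consists of the structures of type $t$. Every derived type is a subterm of an assigned type, so the types of a structure and their derivations can be computed bottom-up in polynomial time.

It is convenient to collect all the arguments of a functor at once. Every structure can be written uniquely as
$$a[w;s_1,\dots,s_m],\qquad w=w_1\cdots w_m\in\{\mathtt f,\mathtt b\}^m,\quad m\ge0.$$
This denotes the result of starting with $s=a$ and, for $i=1,\dots,m$, replacing $s$ by $\mathtt{fa}(s,s_i)$ if $w_i=\mathtt f$ and by $\mathtt{ba}(s_i,s)$ if $w_i=\mathtt b$. The structure has *head* $a$, *signature* $(a,w)$, *length* $m$ and *arguments* $s_1,\dots,s_m$.

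The *phrases* of a sample are its members, their arguments, the arguments of these, and so on, counted as occurrences. Each symbol occurrence heads exactly one phrase. Thus a sample of size $n$ has $n$ phrases, and their lengths add up to less than $n$.

Types are described in the same way. A primitive type has the empty word. Put $\mathrm{word}(B/A)=\mathtt f\,\mathrm{word}(B)$ and $\mathrm{word}(A\backslash B)=\mathtt b\,\mathrm{word}(B)$. In both cases the list of *argument types* is $A$ followed by the list for $B$. Write $\arg_i(T)$ for the $i$th argument type of $T$. Write $T^{(j)}$ for what remains of $T$ after its first $j$ arguments are removed. If there are fewer than $j$, put $T^{(j)}=\bot$, and let $\bot^{(j)}=\bot$.

Finally, $\langle w\rangle$ is the type with word $w$ whose argument types and final result are all $t$. Note that $\langle uw\rangle^{(|u|)}=\langle w\rangle$.

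**Proposition 3** *The structure $a[w;s_1,\dots,s_m]$ has type $X$ if and only if there is an assignment $a\mapsto T$ such that $X=T^{(m)}$, $\mathrm{word}(T)=w\,\mathrm{word}(X)$, and $s_i$ has type $\arg_i(T)$ for every $i\le m$.*

**Proof:** Induction on $m$. The case $m=0$ is the rule for symbols. Each further application removes the first remaining argument type, and is possible exactly when its direction matches and the next argument has that type. $\square$

In this situation I will say that the derivation *uses* $T$.

## 3 The Classes of Grammars

The *value* $\mathrm{val}(G)$ is the largest number of types that $G$ assigns to one symbol. The *cardinality* $\mathrm{card}(G)$ is the total number of its assignments. Unless stated otherwise, the size of the alphabet is not bounded.

### 3.1 $k$-Valued Grammars

The class $\mathcal G_{k\text{-valued}}$ consists of the grammars of value at most $k$.

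### 3.2 Least-Valued and Least Cardinality Grammars

A grammar $G$ belongs to $\mathcal G_{\text{least-valued}}$ if no $G'$ with $\mathrm{FL}(G)\subseteq\mathrm{FL}(G')$ has smaller value. The class $\mathcal G_{\text{least-card}}$ is defined likewise from cardinality. By (Kanazawa, 1998), each of these two classes is learned prudently by a computable function that is responsive on it.

### 3.3 Flat Grammars

For a sample $D$, let
$$\mathrm{Flat}(D)=\{a\mapsto\langle w\rangle\mid(a,w)\text{ is the signature of a phrase of }D\}.$$
This is Buszkowski and Penn's general form with every variable replaced by $t$. It is computable in polynomial time. By induction it gives every phrase the type $t$, so it generates all of $D$.

**Proposition 4** *$\mathrm{Flat}(D)$ belongs to both $\mathcal G_{\text{least-valued}}$ and $\mathcal G_{\text{least-card}}$.*

**Proof:** Some phrase is a single symbol $o$, so $o\mapsto t$ is in $\mathrm{Flat}(D)$. Hence $\mathrm{Flat}(D)$ generates $a[w;o,\dots,o]$ for each of its assignments $a\mapsto\langle w\rangle$. By Proposition 3, any grammar generating this structure assigns to $a$ a type whose word is exactly $w$. A grammar generating all these structures therefore gives each symbol at least as many types as $\mathrm{Flat}(D)$ does. $\square$

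In particular, every sequence is admissible for these two classes.

**Proposition 5** *Let $c$ be $\mathrm{val}$ or $\mathrm{card}$. For every sample $D$ of size $n$,*
$$c(\mathrm{Flat}(D))\le3\sqrt{n\,c(D)}.$$

**Proof:** Put $k=c(D)$, so $1\le k\le n$, and fix an optimal grammar. For cardinality we count all signatures. For value we count those with one given head.

By Proposition 3, an assignment and a length determine the signature of a phrase that uses the assignment. So we count at most $k$ signatures of each length. For an integer $\lambda\ge1$, this gives at most $k\lambda$ signatures of length less than $\lambda$. At most $n/\lambda$ phrases have length $\lambda$ or more. With $\lambda=\lceil\sqrt{n/k}\rceil$ the total is at most $k+2\sqrt{nk}\le3\sqrt{nk}$. $\square$

Pitt's postponement technique turns this into a learning function.

**Proposition 6** *Each of $\mathcal G_{\text{least-valued}}$ and $\mathcal G_{\text{least-card}}$ is learned prudently by a responsive and consistent function that has polynomial update-time and approximates the corresponding cost within $3\sqrt n$.*

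**Proof:** Let $\varphi$ be Kanazawa's function for the class. On a sequence of size $n$ with set of members $D$, spend $n$ steps running $\varphi$ on successive initial segments. Output the last completed conjecture if there is one, it generates all of $D$, and its cost is at most $\sqrt n$. Otherwise output $\mathrm{Flat}(D)$.

This takes polynomial time and is responsive and consistent. The output lies in the class by Proposition 4 and the prudence of $\varphi$. The approximation bound follows from Proposition 5.

On a text for a language of the class, $n$ tends to infinity. Eventually the last completed conjecture is therefore always the limit grammar of $\varphi$. That grammar generates all the data, and its cost is eventually at most $\sqrt n$. From then on it is always the output. $\square$

Corollaries 13 and 14 of (Costa Florêncio, 2000) assert NP-hardness for all responsive, consistent and prudent learners of these two classes. Proposition 6 shows that, unless P = NP, this wording is too wide. Prudence makes a conjecture optimal for its own language, but not necessarily for the data. Those corollaries should be read as concerning conjectures that are optimal for the data, that is, $\rho=1$ in Definition 2. This is the statement strengthened below.

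## 4 The Proofs

Two known results will be used. A colouring of a graph or hypergraph is *proper* if no edge is monochromatic. The least number of colours in a proper colouring of $H$ is denoted $\chi(H)$.

**Proposition 7** (Zuckerman, 2007) *For every $\varepsilon>0$, it is NP-hard to approximate $\chi(H)$ within $N^{1-\varepsilon}$ for graphs with $N$ vertices.*

**Proposition 8** (Dinur et al., 2005) *For every constant $C\ge2$, it is NP-hard to find a proper $C$-colouring of a 2-colourable 3-uniform hypergraph.*

### 4.1 Least Value

I will first sketch the main reduction. Each vertex $v$ is represented by a structure, its *row*, and the type used by the row serves as its colour. At position $v$, the row of $v$ has a long argument $P_v$, and the rows of its neighbours have a short argument $Q$. Thus $v$ can share its colour with a neighbour only if $P_v$ and $Q$ have a common type.

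A grammar is free to arrange this. However, the words are chosen so that it must then contain an assignment from which $v$ can be read off, and this assignment serves as a private colour for $v$. Each row has only one long argument, which keeps the sample nearly quadratic in the number of vertices.

**Proposition 9 (Main result)** *For every $0<\varepsilon<1/2$, approximating $\mathrm{val}$ within $n^{1/2-\varepsilon}$ is NP-hard.*

By Proposition 5, the exponent $1/2$ is optimal unless P = NP.

**Proof:** Let $H$ be a graph on the vertices $1,\dots,N$, and write $\chi=\chi(H)$. For later use, the construction encodes $q$ copies of $H$, where $1\le q\le N$. It uses symbols $a,r_1,\dots,r_N$, which are either all distinct or all equal.

*The sample.* Let $g=\lceil\log_2(3N)\rceil$. Choose distinct words $c_1,\dots,c_N$ in $\{\mathtt f,\mathtt b\}^g$. Also choose $3q$ distinct words $\alpha_i,\beta_i,\tau_i$, for $1\le i\le q$, in that set. Define
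$$P_{i,v}=a[\alpha_ic_1\cdots c_{v-1};a,\dots,a],\qquad Q_i=a[\beta_i;a,\dots,a].$$
The row of vertex $u$ in copy $i$ is
$$S_{i,u}=a[\tau_i\mathtt f^N;\underbrace{a,\dots,a}_{g},s_1,\dots,s_N],\qquad
s_v=\begin{cases}P_{i,v}&\text{if }v=u,\\ Q_i&\text{if }v\text{ is adjacent to }u,\\ r_v&\text{otherwise.}\end{cases}$$
Let $D$ be the set of all $qN$ rows. Each has size $O(gN)$, so $D$ is computable in polynomial time and has size
$$n=O(qN^2\log N).\tag{1}$$

*From a colouring to a grammar.* Let $\kappa$ be a proper colouring with colours $1,\dots,\chi$, and put $Z_v=\langle c_v\cdots c_N\rangle$. Let $T_{i,j}$ be the type with word $\tau_i\mathtt f^N$ and final result $t$, whose first $g$ argument types are $t$, and for which
$$\arg_{g+v}(T_{i,j})=\begin{cases}Z_v&\text{if }\kappa(v)=j,\\ t&\text{otherwise.}\end{cases}$$
Consider the grammar
$$\begin{array}{lll}
a&\mapsto\ t,\ \langle\alpha_ic_1\cdots c_N\rangle,\ \langle\beta_i\rangle,\ T_{i,j}&\quad(1\le i\le q,\ 1\le j\le\chi),\\
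r_v&\mapsto\ t,\ Z_v&\quad(1\le v\le N).
\end{array}\tag{2}$$
Here $P_{i,v}$ has type $Z_v$, $Q_i$ has type $t$, and $r_v$ has both types. The type $T_{i,\kappa(u)}$ asks for $Z_u$ at position $g+u$. Since $\kappa$ is proper, it asks for $t$ at position $g+v$ for every neighbour $v$ of $u$. So $S_{i,u}$ has type $t$ by a derivation using $T_{i,\kappa(u)}$, and (2) generates all of $D$.

*From a grammar to a colouring.* Let $G$ be any grammar with $D\subseteq\mathrm{FL}(G)$. I claim that
$$G\text{ assigns at least }q\chi\text{ types to }a.\tag{3}$$
Fix a derivation of $t$ for each row, and fix $i$. Call $v$ *broken* if $P_{i,v}$ and $Q_i$ have a common type in $G$. For a broken $v$ choose such a type $X$. By Proposition 3, $a$ is assigned types $U,U'$ with
$$\mathrm{word}(U)=\alpha_ic_1\cdots c_{v-1}\,\mathrm{word}(X),\qquad\mathrm{word}(U')=\beta_i\,\mathrm{word}(X).$$
Give each vertex $v$ a colour $\theta_i(v)$, which is a type assigned to $a$:

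1. If $v$ is not broken, $\theta_i(v)$ is the type used by $S_{i,v}$.
2. If $v$ is broken and $\mathrm{word}(X)$ begins with $c_v$, then $\theta_i(v)=U'$.
3. If $v$ is broken and $\mathrm{word}(X)$ does not begin with $c_v$, then $\theta_i(v)=U$.

The word of the colour begins with $\tau_i$, $\beta_i$ or $\alpha_i$ respectively, so the colour determines both $i$ and the case. In case 2 the word begins with $\beta_ic_v$, which determines $v$. In case 3, $v-1$ is the largest $j$ for which the word begins with $\alpha_ic_1\cdots c_j$, which again determines $v$. A broken vertex therefore shares its colour with no other vertex.

Now suppose that adjacent vertices $u,v$ have the same colour $T$. Then neither is broken, and both rows use $T$. From the row of $v$ we see that $P_{i,v}$ has type $\arg_{g+v}(T)$. From the row of $u$ we see that $Q_i$ has the same type. So $v$ is broken, a contradiction.

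Thus $\theta_1,\dots,\theta_q$ are proper colourings with pairwise disjoint sets of colours, which proves (3). They can be computed from $G$ in polynomial time.

*The factor.* Take $q=1$ and let the symbols be distinct. By (2) and (3),
$$\chi\le\mathrm{val}(D)\le\chi+3\le4\chi.$$
A grammar within a factor $n^{1/2-\varepsilon}$ of the least value would yield a proper colouring with at most $4n^{1/2-\varepsilon}\chi$ colours. By (1), $4n^{1/2-\varepsilon}=O(N^{1-2\varepsilon}\log N)$, which is at most $N^{1-\varepsilon}$ for all large $N$. Proposition 7 completes the proof. $\square$

### 4.2 Least Cardinality and Fixed Alphabets

**Corollary 10** (Of the proof) *For every $0<\varepsilon<1/3$, approximating $\mathrm{card}$ or $\mathrm{val}$ within $n^{1/3-\varepsilon}$ is NP-hard, even over a one-letter alphabet.*

**Proof:** Over one letter the two costs coincide. Take $q=N$ and $r_1=\dots=r_N=a$. By (2) and (3),
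$$N\chi\le\mathrm{card}(D)\le N\chi+3N+1\le5N\chi.$$
For a grammar within the stated factor, one of the $N$ colourings $\theta_i$ has at most $5n^{1/3-\varepsilon}\chi$ colours. By (1), $5n^{1/3-\varepsilon}=O(N^{1-3\varepsilon}\log N)$, and Proposition 7 applies again. $\square$

Some loss in the exponent is unavoidable here, as the following algorithm shows.

**Proposition 11** *Cardinality can be approximated within $7n^{2/5}$ in polynomial time. Hence, over a fixed alphabet $\Sigma$, value can be approximated within $7|\Sigma|n^{2/5}$.*

**Proof:** Let $\lambda\ge1$ be an integer. A phrase is *long* if its length is at least $\lambda$. It is *heavy* if at least $\lambda$ of its arguments are long, and *light* otherwise. There are at most $n/\lambda$ long phrases, hence at most $n/\lambda^2$ heavy ones. A light phrase is *sheltered* if it is an argument of a heavy phrase, and *exposed* otherwise. A signature $(a,w)$ of the sample is *maximal* if no other signature of the sample has the form $(a,wz)$.

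Build a grammar $G_\lambda$, and give each phrase a target type, as follows:

- For an exposed phrase with signature $(a,w)$, add $a\mapsto\langle w\rangle$. The target is $t$.
- For a sheltered phrase with signature $(a,w)$, choose a maximal signature $(a,wz)$ and add $a\mapsto\langle wz\rangle$. The target is $\langle z\rangle$.
- For a heavy phrase $a[w;s_1,\dots,s_m]$, assign to $a$ the type with word $w$ and final result $t$ whose argument types are the targets of $s_1,\dots,s_m$. The target is $t$.

Members of $D$ and arguments of light phrases are never sheltered, so their target is $t$. By induction every phrase has its target type, and $D\subseteq\mathrm{FL}(G_\lambda)$.

To count the assignments, put $k=\mathrm{card}(D)$ and fix derivations of $D$ in an optimal grammar. Phrases with distinct maximal signatures use distinct assignments of that grammar, since any two prefixes of a word are comparable. Sheltered phrases therefore contribute at most $k$ assignments to $G_\lambda$.

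For the exposed phrases, let $\mathcal A$ be the set of types $T^{(j)}$ with $T$ assigned in the optimal grammar and $0\le j<\lambda$. In the fixed derivations, every phrase that is not long receives a type in $\mathcal A$. For each assigned $T$, take the first $\lambda$ positions $i$ with $\arg_i(T)\notin\mathcal A$, or all of them if there are fewer. Let $\mathcal B$ collect the argument types at these positions. Both sets have at most $k\lambda$ elements.

Suppose that a light phrase uses $T$, that it has an $i$th argument, and that $\arg_i(T)\notin\mathcal A$. Every position $j\le i$ with $\arg_j(T)\notin\mathcal A$ holds a long argument. There are thus fewer than $\lambda$ such positions, so $\arg_i(T)\in\mathcal B$.

It follows that every exposed phrase receives a type in $\mathcal A\cup\mathcal B\cup\{t\}$. By Proposition 3, this type and the assignment used determine its signature. So exposed phrases have at most $k(2k\lambda+1)$ signatures, and
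$$\mathrm{card}(G_\lambda)\le n/\lambda^2+2k^2\lambda+2k.$$

The algorithm returns the smallest of $\mathrm{Flat}(D),G_1,\dots,G_n$. If $k\le n^{1/5}$, the choice $\lambda=\lceil(n/k^2)^{1/3}\rceil\le2(n/k^2)^{1/3}$ gives at most $7k(kn)^{1/3}\le7kn^{2/5}$ assignments. If $k>n^{1/5}$, Proposition 5 gives at most $3kn^{2/5}$.

The statement about value follows from $\mathrm{val}(G)\le\mathrm{card}(G)$ and $\mathrm{card}(D)\le|\Sigma|\,\mathrm{val}(D)$. $\square$

### 4.3 $k$-Valued Grammars

In the reductions above the optimum depends on the graph. The last result concerns samples that have a 2-valued grammar.

This reduction has two levels. The arguments of a row now contain the conflicting structures as their own arguments. A grammar could try to hide such a conflict by giving two different functor types the same result. To prevent this, the argument list is repeated in $K$ different lengths. A set of $K$ types can shrink by such mergers at no more than $K-1$ of these lengths.

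**Proposition 12** *For every constant $K\ge2$, it is NP-hard to find a $K$-valued grammar generating a given sample, under the promise that a 2-valued one exists. This holds over an alphabet of $K^2+3$ symbols, with forward application only.*

**Proof:** Let $H=(V,E)$ be a 3-uniform hypergraph with $E\ne\emptyset$, and write each edge as an ordered triple $e=(e_1,e_2,e_3)$. Put $M=K^2$ and $L=|V|M$. The symbols are $x,y,p,r_1,\dots,r_M$. Abbreviate $a[\mathtt f^m;s_1,\dots,s_m]$ to $a(s_1,\dots,s_m)$.

*The sample.* For $1\le d\le M$, let $Q_d=p(p,\dots,p)$ with $d$ arguments. A *block* is a list of $L$ structures indexed, in a fixed order, by the pairs $(z,d)\in V\times\{1,\dots,M\}$. The neutral block $C^0$ has $r_d$ at $(z,d)$. The block $C_v^+$ is obtained from it by putting $p$ at every position $(v,d)$. The block $C_v^-$ is obtained by putting $Q_d$ at every position $(v,d)$.

For a block $C$ and $1\le\ell\le K$, let $Y_\ell(C)$ be the structure $y(\dots)$ whose argument list consists of $\ell$ copies of $C$. The sample contains a row $S_u=x(\dots)$ for each vertex $u$. Its arguments are indexed by $(e,\ell)\in E\times\{1,\dots,K\}$, and the argument at $(e,\ell)$ is
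$$\begin{cases}Y_\ell(C^+_{e_2})&\text{if }u=e_1,\\ Y_\ell(C^-_{e_3})&\text{if }u=e_2,\\ Y_\ell(C^0)&\text{otherwise.}\end{cases}$$
This sample is computable in polynomial time.

*From a 2-colouring to a 2-valued grammar.* Let $\kappa:V\to\{0,1\}$ be proper. Put $X_d=\langle\mathtt f^{M-d}\rangle$ for $0\le d\le M$, and assign
$$p\mapsto t,X_0,\qquad r_d\mapsto X_0,X_d,\qquad y\mapsto U_0,U_1,\qquad x\mapsto T_0,T_1,$$
where $U_j$ and $T_j$ are defined next. Note that $Q_d$ has type $X_d$.

The type $U_j$ has word $\mathtt f^{KL}$ and final result $t$. In each of its $K$ blocks, the argument type at $(z,d)$ is $X_0$ if $\kappa(z)=j$, and $X_d$ otherwise. Then $Y_\ell(C_v^+)$ has type $U_{\kappa(v)}^{(\ell L)}$, and $Y_\ell(C_v^-)$ has type $U_{1-\kappa(v)}^{(\ell L)}$. The structure $Y_\ell(C^0)$ has both $U_0^{(\ell L)}$ and $U_1^{(\ell L)}$.

For each edge $e$ choose $\delta_e:\{0,1\}\to\{0,1\}$ with
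$$\delta_e(\kappa(e_1))=\kappa(e_2),\qquad\delta_e(\kappa(e_2))=1-\kappa(e_3).$$
This is possible: if $\kappa(e_1)=\kappa(e_2)$, then $\kappa(e_3)$ is the other colour and the two requirements agree. Let $T_j$ have word $\mathtt f^{|E|K}$, final result $t$, and argument type $U_{\delta_e(j)}^{(\ell L)}$ at $(e,\ell)$. Each row $S_u$ then has type $t$ by a derivation using $T_{\kappa(u)}$.

*From a $K$-valued grammar to a colouring.* Let $G$ be any $K$-valued grammar generating the sample, and fix a derivation of $t$ for each row.

If $p$ and $Q_d$ have a common type, then $T=T'^{(d)}$ for two distinct types $T,T'$ assigned to $p$. The pair determines $d$, and there are fewer than $M$ such pairs. So we can fix $d$ such that
$$p\text{ and }Q_d\text{ have no common type.}\tag{4}$$

For $0\le j\le K$ let $R_j=\{U^{(jL)}\mid y\mapsto U\text{ is in }G\}$, a set which may contain $\bot$. These $K+1$ sets have between $1$ and $K$ elements, and $X\mapsto X^{(L)}$ maps $R_{j-1}$ onto $R_j$. At least one of these $K$ maps is therefore injective. Fix $\ell$ such that the map from $R_{\ell-1}$ to $R_\ell$ is injective. For types $U,U'$ assigned to $y$,
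$$U^{(\ell L)}=U'^{(\ell L)}\quad\text{implies}\quad U^{((\ell-1)L)}=U'^{((\ell-1)L)}.\tag{5}$$

Let $A(U,z)$ be the argument type of $U$ at position $(z,d)$ of block $\ell$, if it exists. Colour a vertex $z$ with the pair consisting of the type used by $S_z$ and the set
$$\{U\mid y\mapsto U\text{ is in }G,\ A(U,z)\text{ exists and is a type of }p\}.$$
This colouring is computable in polynomial time and has at most $K2^K$ colours.

Suppose that an edge $e$ is monochromatic. The rows of $e_1$ and $e_2$ use the same type, so its argument type at $(e,\ell)$ is a common type of $Y_\ell(C^+_{e_2})$ and $Y_\ell(C^-_{e_3})$. Let these two derivations use $U$ and $U'$. Then $U^{(\ell L)}=U'^{(\ell L)}$, and (5) gives $A(U,e_3)=A(U',e_3)$.

By the first derivation, $A(U,e_2)$ is a type of $p$. Since $e_2$ and $e_3$ have the same colour, so is $A(U,e_3)$. By the second derivation, $A(U',e_3)$ is a type of $Q_d$. This contradicts (4).

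The colouring is thus proper, and Proposition 8 with $C=K2^K$ completes the proof. $\square$

For learning functions these results take the following form.

**Corollary 13** *Let $\varepsilon>0$ and $2\le k\le K$. Unless P = NP, no learning function with polynomial update-time is responsive and consistent*

1. *on $\mathcal G_{\text{least-valued}}$, while approximating value within $n^{1/2-\varepsilon}$;*
2. *on $\mathcal G_{\text{least-valued}}$ or $\mathcal G_{\text{least-card}}$ over one letter, while approximating the cost within $n^{1/3-\varepsilon}$; or*
3. *on $\mathcal G_{k\text{-valued}}$ over $K^2+3$ letters, while conjecturing only $K$-valued grammars.*

**Proof:** Present the sample as a sequence without repetitions. In the first two cases it is admissible by Proposition 4, and Proposition 9 and Corollary 10 apply. In the third case, every sample satisfying the promise of Proposition 12 is admissible for $\mathcal G_{k\text{-valued}}$. $\square$

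## 5 Conclusion and Further Research

It has been shown that, unless P = NP, the best approximation factor for least value in polynomial time has exponent exactly $1/2$. A prudent and consistent learning function attains this exponent. It does so by replacing every type variable with $t$ until it has had time to do better, so no efficient use of unification gains a fixed power of $n$ over this method in the worst case.

For the classes $\mathcal G_{k\text{-valued}}$ with $k\ge2$, hardness persists when prudence is replaced by any constant bound on the value of the conjectures. That proof is unidirectional, a property asked for in footnote 12 of (Costa Florêncio, 2000).

Two gaps remain. For cardinality, and for value over a fixed alphabet, the optimal exponent lies between $1/3$ and $2/5$. For samples with a 2-valued grammar, value $3\sqrt{2n}$ is achievable, whereas Proposition 12 excludes only constants. It would also be of interest to know whether the alphabet in that proposition can be made independent of $K$.
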